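# Limits of Constructive Safety-Critical Control: Bounded Constraints That No Configuration Output Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Cosner, and Ames construct a control barrier function (CBF) for a robot from any regular constraint on a configuration output of relative degree two. When a constraint fails this test, they change the output and shrink the constraint. We study how much the best such choice can achieve on bounded regions. For every underactuated robot with independent actuators, some bounded regions cannot be approximated from inside in this way. For the planar quadrotor in a bounded room with finitely many obstacles, the answer is exact. Without a tilt limit, every room can be approximated. Under any tilt limit, a room can be approximated if and only if it has at most one obstacle. For generic scalar constraints, the bound persists without a relative degree assumption, for every CBF built from the constraint and its rate whose safe set projects onto the constraint set. Finally, we deform the one-obstacle region by an isotopy into a region that cannot be approximated, so topology alone does not decide the question.

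## I. Introduction

Control barrier functions turn safety specifications into pointwise conditions on a control input [2]. Finding one is hardest when the system is underactuated. Building on CBF backstepping [3], Cohen, Cosner, and Ames [1] reduced this task for robots to choosing an output. If the decoupling matrix of a configuration output has full row rank on a regular constraint set, an explicit formula gives a CBF. If it does not, one refines the output and the constraint. For a planar quadrotor, they add the attitude to the output and impose a tilt limit. They do not ask how much of the original specification such a refinement can retain.

Later work has modified the barrier formula [4], [5], extended it to manifolds [6], and treated quadrotor-like systems by layered designs [7], [8]. These results give sufficient conditions. On the negative side, a given constraint may fail to have a uniform relative degree [9], [10], and a given compact safe set with nonzero Euler characteristic must pass a Brockett-type test [11], [12]. Neither observation limits a designer who is free to change both the output and the set.

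In this paper, we prove lower bounds that hold for all configuration outputs and all constraints on them. Our contributions are as follows:

- Every underactuated robot with independent actuators has bounded regions that the sets certified by [1, Cor. 1] cannot approximate (Theorem 1). For generic scalar constraints, a relative degree condition is also necessary for a CBF built from the constraint and its rate to cover a compact constraint set (Theorem 2).
- For a tilt-limited planar quadrotor in a bounded room with finitely many obstacles, approximation is possible exactly when there is at most one obstacle (Theorem 3). Two certified sets always suffice (Corollary 1).
- Two isotopic regions for this quadrotor can have different answers (Theorem 4).

The quadrotor results rest on the fact that its actuated directions form a contact structure. The tools we borrow from contact topology are credited where they are used.

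**Notation.** We write $\partial\mathcal S$ and $\operatorname{Int}\mathcal S$ for boundary and interior, $\mathbb T^j$ for the $j$-torus, and $\pi_1$ and $H_j$ for the fundamental group and integral homology. Maps are smooth unless stated otherwise. The class $\mathcal K_\infty^e$ consists of the increasing homeomorphisms of $\mathbb R$ that fix zero.

## II. Preliminaries and Problem Formulation

Consider a robot with configuration $q\in\mathcal Q=\mathbb R^{n-j}\times\mathbb T^j$, input $u\in\mathbb R^m$, $m\ge1$, and dynamics

$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u. \tag{1}$$

Here $D$ is positive definite, $C$ is linear in $\dot q$, and $B$ has rank $m$ everywhere. The *actuated directions* form the distribution $\mathcal A_q=\operatorname{Im}D(q)^{-1}B(q)$.

**Definition 1** ([1], [2]). A $C^1$ function $h(q,\dot q)$ is a CBF with safe set $\mathcal S=\{h\ge0\}$ if there are $\alpha\in\mathcal K_\infty^e$ and an open set $\mathcal E\supset\mathcal S$ on which $\sup_u\dot h>-\alpha(h)$.

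An output $y:\mathcal Q\to\mathbb R^p$ has decoupling matrix $A=dy\,D^{-1}B$. This matrix has rank $p$ exactly when $dy$ maps $\mathcal A_q$ onto $\mathbb R^p$.

**Definition 2.** A set $\mathcal C\subset\mathcal Q$ is *certified* if $\mathcal C=y^{-1}(\mathcal C_1)$ with $\mathcal C_1=\{\psi\ge0\}$, for some $p\ge1$, $y:\mathcal Q\to\mathbb R^p$, and $\psi:\mathbb R^p\to\mathbb R$ such that:

1. $d\psi\neq0$ on $\mathcal D_1\setminus\operatorname{Int}\mathcal C_1$, for some open $\mathcal D_1\supset\mathcal C_1$;
2. $\operatorname{rank}A=p$ on a neighborhood of $\mathcal C$.

These are the hypotheses of [1, Cor. 1]. That result states that

$$h(q,\dot q)=\psi(y)-\tfrac1{2\mu}\|\dot y-k_\psi(y)\|^2 \tag{2}$$

is then a CBF for every $\mu>0$ and a suitable smooth $k_\psi$. Since $dy$ is onto, the safe set of (2) projects exactly onto $\mathcal C$.

**Definition 3.** A *region* is a connected open set $\mathcal U\subset\mathcal Q$ with compact closure. It is *approximable* if every compact $\mathcal K\subset\mathcal U$ lies in a certified set $\mathcal C\subset\mathcal U$.

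Thus $\mathcal U$ contains the allowed configurations and $\mathcal K$ those that a task needs. A certified subset of a region is closed in $\mathcal Q$, hence compact. Our goal is to decide which regions are approximable.

## III. Obstructions for Underactuated Robotic Systems

### A. The Shape of a Certified Set

We begin with the structure that the rank condition forces on a compact set.

**Lemma 1.** *Let $\mathcal C$ be a connected component of a compact certified set. Then $\mathcal C$ has smooth boundary, and $\mathcal A_q\not\subset T_q\partial\mathcal C$ for all $q\in\partial\mathcal C$. Moreover, there is a fiber bundle $\pi:\mathcal C\to\mathcal B$ whose fibers are closed connected manifolds, such that:*

1. *$\mathcal B$ is a compact connected manifold of dimension $p\le m$ with nonempty boundary;*
2. *$\partial\mathcal C=\pi^{-1}(\partial\mathcal B)$, and $d\pi$ maps $\mathcal A$ onto $T\mathcal B$.*

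*Proof.* Since $d\psi\ne0$ on $\partial\mathcal C_1$, the set $\mathcal C_1$ is a manifold with boundary. Since $y$ is a submersion near $\mathcal C$, so is $\mathcal C$, and $\partial\mathcal C=\mathcal C\cap y^{-1}(\partial\mathcal C_1)$. On this boundary $d\psi\,A\neq0$, which proves the first claim.

The image $y(\mathcal C)$ is compact, connected, and open in $\mathcal C_1$. It is therefore a component of $\mathcal C_1$, and it has nonempty boundary. By Ehresmann's theorem, $y:\mathcal C\to y(\mathcal C)$ is a fiber bundle. Take $\mathcal B$ to be the space of connected components of its fibers, which is a finite cover of $y(\mathcal C)$. ∎

**Theorem 1.** *If $m<n$, every nonempty open subset of $\mathcal Q$ contains a region that is not approximable. Specifically, a region diffeomorphic to $\mathbb T^{n-1}\times(-1,1)$ with one point removed is never approximable.*

*Proof.* The manifold $\mathbb T^{n-1}\times[-1,1]$ embeds in every $n$-ball, so it suffices to prove the second claim. Let $q_0$ be the removed point. Choose a slice $T=\mathbb T^{n-1}\times\{t\}$ that misses $q_0$, and a small ball centered at $q_0$. Let $\mathcal K$ be a compact connected set whose interior contains $T$ and the boundary sphere of the ball.

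Suppose that $\mathcal K$ lies in a component $\mathcal C$ of a certified subset of the region. The ball contains points of $\mathcal C$ and the point $q_0\notin\mathcal C$, so it contains a point of $\partial\mathcal C$. The fiber $F$ of $\pi$ through that point lies in $\partial\mathcal C$, so it misses the sphere. Being connected, $F$ lies in the ball.

Let $\rho:\mathcal C\to\mathbb T^{n-1}$ be the projection. It is null-homotopic on $F$. By the exact sequence

$$\pi_1(F)\to\pi_1(\mathcal C)\to\pi_1(\mathcal B)\to1,$$

the map $\rho_*$ factors through $\pi_1(\mathcal B)$. Because the torus is aspherical, $\rho$ is homotopic to a map that factors through $\mathcal B$.

Now $H_{n-1}(\mathcal B)=0$, since $\mathcal B$ is connected, has nonempty boundary, and has dimension at most $n-1$. Hence $\rho$ vanishes on $H_{n-1}(\mathcal C)$. This is impossible, because $\rho$ restricts to a diffeomorphism on $T\subset\mathcal C$. ∎

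Underactuation is essential here. If $m=n$ and $\mathcal Q=\mathbb R^n$, the output $y=q$ approximates every region. The obstruction can also be very small. For the pendulum on a cart, the cart position certifies any bounded stretch of rail [1, Sec. V-A]. By Theorem 1, forbidding a single configuration on that stretch destroys approximability.

### B. The Relative Degree Condition Cannot Simply Be Dropped

One might hope to avoid the rank condition by changing formula (2). Consider a scalar constraint $y\ge0$ and an arbitrary barrier of the form $H(y,\dot y)$. The barriers of [4], and those of [1], [5] with a scalar output, have this form.

Call $y$ *generic* if, at each critical point in $\{y\ge0\}$, both the Hessian of $y$ and its restriction to $\mathcal A_q$ are nondegenerate. On a compact set this condition is open and dense.

**Theorem 2.** *Let $m<n$. Let $y:\mathcal Q\to\mathbb R$ be generic, with zero a regular value and $\mathcal C=\{y\ge0\}$ compact. Suppose that $h=H(y,\dot y)$, with $H\in C^1(\mathbb R^2)$, is a CBF whose safe set projects exactly onto $\mathcal C$. Then each component of $\partial\mathcal C$ is diffeomorphic to a component of a level set of $y$ on which $A$ never vanishes.*

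*Proof.* Write $(c,r)$ for the arguments of $H$, and fix a component $\Sigma_0$ of $\partial\mathcal C$. Let $c_1>0$ be the least value of $y$ at a critical point in $\mathcal C$ that is not a local minimum. An ascending gradient line cannot converge to a local minimum. The gradient flow therefore carries $\Sigma_0$ diffeomorphically to a component $\Sigma_c$ of $\{y=c\}$ for each $c\in[0,c_1)$. Suppose, for a contradiction, that $A$ has a zero on every $\Sigma_c$.

Along (1), we have $\ddot y=P_q(\dot q)+\gamma(q)+A(q)u$. Here $\gamma=-dy\,D^{-1}G$, and $P_q$ is a quadratic form that equals the Hessian of $y$ at critical points. At states of $\mathcal E$ with $A(q)=0$, Definition 1 reads

$$H_c\,r+H_r\,\big(P_q(\dot q)+\gamma(q)\big)>-\alpha(H). \tag{3}$$

The safe set contains a state over each critical point $q\in\mathcal C$, and there $\dot y=0$. Thus $H(y(q),0)\ge0$, and (3) with $\dot q=0$ gives $H(y(q),0)>0$.

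Call a level $c$ *fast* if $H(c,r)\ge0$ for arbitrarily large negative $r$. We show that level zero is not fast, and then that it is.

*Step 1: level zero is not fast.* For small $c<0$ we have $H(c,\cdot)<0$. So $H(0,r)\ge0$ forces $H=0$, $H_r=0$, and $H_c\ge0$ at $(0,r)$. Then (3) gives $r>0$.

*Step 2: a comparison argument.* On an interval $[c',c'']$, take a bounded measurable family of points $q_c\in\mathcal C$ and vectors $w_c$ with

$$y(q_c)=c,\qquad A(q_c)=0,\qquad dy(q_c)w_c=1.$$

Let $R$ be a positive solution on this interval of

$$R'(c)=2P_{q_c}(w_c)R(c)+2\gamma(q_c). \tag{4}$$

Put $r=-\sqrt R$ and $\eta(c)=H(c,r(c))$. For almost every $c$, the left side of (3) at the state $(q_c,rw_c)$ equals $r\eta'$. These states lie in a compact set, so for some $\delta>0$ all those with $\eta\ge-\delta$ lie in $\mathcal E$. Hence $\eta'<0$ almost everywhere on $\{-\delta\le\eta\le0\}$. It follows that $\eta(c'')\ge0$ implies $\eta(c')\ge0$.

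Equation (4) is linear with bounded coefficients, so a large value of $R(c'')$ makes $R$ large throughout. Thus $c'$ is fast whenever $c''$ is. On any compact subinterval of $[0,c_1)$, we may use a measurable selection of zeros $q_c\in\Sigma_c$ of $A$, with $w_c=\nabla y/\|\nabla y\|^2$. So level zero is fast if any level in $(0,c_1)$ is.

*Step 3: the level $c_1$.* Let $q_*$ be a critical point at this level, with Hessian $P$. Nondegeneracy of $P$ makes $A$ a submersion at $q_*$. Near $q_*$, the set $\{A=0\}$ is therefore a manifold $Z$ of dimension $n-m$. Its tangent space is the $P$-orthogonal complement of $\mathcal A_{q_*}$. By genericity, $T_{q_*}Z$ is complementary to $\mathcal A_{q_*}$, and $P$ is nondegenerate on it. There are two cases.

First, suppose that for some such $q_*$ there is $\tau\in T_{q_*}Z$ with $P(\tau)<0$. Follow a curve $q(t)$ in $Z$ with $q(0)=q_*$ and $q'(0)=\tau$. Use its points as the $q_c$, and take $w_c=q'/(dy\,q')$. With $\sigma=c_1-c$, Taylor expansion gives

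$$P_{q_c}(w_c)=-\frac{1+o(1)}{2\sigma}\qquad\text{as }\sigma\downarrow0.$$

Fix $r_0<0$ with $H(c_1,r_0)>0$. For $c_0<c_1$ close enough to $c_1$, equation (4) gives $dR/d\sigma\ge R/(4\sigma)$ whenever $c\in[c_0,c_1)$ and $R\ge r_0^2$. Starting from $R(c'')=r_0^2$, we get

$$R(c_0)\ge r_0^2\left(\frac{c_1-c_0}{c_1-c''}\right)^{1/4}\to\infty\qquad\text{as }c''\uparrow c_1.$$

By Step 2, $c_0$ is fast, and hence so is zero.

Otherwise, $P$ is positive definite on $T_{q_*}Z$ at every critical point of level $c_1$. Zeros of $A$ with $y<c_1$ then stay away from these critical points. The selection in Step 2 remains bounded as $c\uparrow c_1$, so it suffices to show that $c_1$ is fast.

One of these critical points $q_*$ is not a minimum, so its Hessian has a negative direction in $\mathcal A_{q_*}$. For $q\in Z\setminus\{q_*\}$ near $q_*$, we have $dy(q)\neq0$, and $P_q$ has a negative direction in $\mathcal A_q\subset\ker dy(q)$. Adding large multiples of this direction to $\dot q$ leaves $h$ unchanged. So (3) forces $H_r(y(q),r)\le0$ whenever $H(y(q),r)\ge0$. Since $H(y(q),0)>0$, we obtain $H(y(q),r)>0$ for all $r\le0$. Letting $q\to q_*$ shows that $c_1$ is fast.

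Both cases contradict Step 1. ∎

## IV. The Planar Quadrotor

We now take the planar quadrotor of [1, Sec. V-B], with position $(x,z)$ and tilt $\theta$. Its actuated directions are spanned by

$$Y=\sin\theta\,\partial_x+\cos\theta\,\partial_z\qquad\text{and}\qquad\partial_\theta.$$

In the body coordinates $a=x\cos\theta-z\sin\theta$ and $b=x\sin\theta+z\cos\theta$,

$$\mathcal A=\ker(\cos\theta\,dx-\sin\theta\,dz)=\ker(da+b\,d\theta). \tag{5}$$

With $\theta$ real-valued, this is the standard contact structure on $\mathbb R^3$.

A *room* is a bounded connected open set $\Omega\subset\mathbb R^2$ whose complement has finitely many bounded components. We call these components *obstacles*. For a tilt limit $\bar\theta\in(0,\pi]$, define

$$\mathcal U(\Omega,\bar\theta)=\Omega\times(-\bar\theta,\bar\theta).$$

The weakest limit, $\bar\theta=\pi$, forbids only exactly inverted flight.

### A. Rooms with Obstacles

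Our lower bound starts from the classical fact that a closed connected orientable surface carrying a line field is a torus.

**Lemma 2.** *Let $\mathcal C$ be a connected component of a subset of $\mathcal U(\Omega,\bar\theta)$ that is certified, or that satisfies the hypotheses of Theorem 2. Choose points $o_1,\dots,o_k$, one in each obstacle. Then the image of $\pi_1(\mathcal C)$ in $\pi_1(\mathbb R^2\setminus\{o_1,\dots,o_k\})$ is cyclic.*

*Proof.* Identify $\mathbb R^2\times(-\pi,\pi)$ with $\mathbb R^3$. By Lemma 1 or Theorem 2, each component of $\partial\mathcal C$ is diffeomorphic to a closed surface $\Sigma\subset\mathbb R^3$ transverse to $\mathcal A$. The line field $T\Sigma\cap\mathcal A$ shows that $\Sigma$ is a torus.

Let $\widehat{\mathcal C}$ be the union of $\mathcal C$ with the bounded components of its complement in $\mathbb R^3$. By Jordan–Brouwer separation, $\partial\widehat{\mathcal C}$ is a single torus. By Alexander duality, $H_1(\widehat{\mathcal C})$ has rank one.

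Each line $\{o_i\}\times(-\pi,\pi)$ is connected, misses $\mathcal C$, and leaves every compact set. It therefore misses $\widehat{\mathcal C}$. The image of $\pi_1(\widehat{\mathcal C})$ in the free group $\pi_1(\mathbb R^2\setminus\{o_i\})$ is free. Its abelianization is a quotient of $H_1(\widehat{\mathcal C})$, so this image is cyclic. It contains the image of $\pi_1(\mathcal C)$. ∎

Up to homotopy, then, all closed routes in $\mathcal C$ are repetitions of one route. In particular, $\mathcal C$ cannot contain both a loop around the first obstacle alone and a loop around the second alone.

To match this bound, we recall some contact topology; see [13]. A *contactomorphism* is a diffeomorphism that preserves the plane fields. The *characteristic foliation* of a surface $\Sigma$ is the singular line field $T\Sigma\cap\mathcal A$. A surface is *convex* if it is transverse to a vector field whose flow preserves $\mathcal A$. The points where that field lies in $\mathcal A$ form the *dividing set*. We use the following published facts in open subsets of standard contact $\mathbb R^3$, which is tight [14].

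- **(F1)** Any sufficiently $C^\infty$-small perturbation of the characteristic foliation of a closed surface is realized by a small isotopy of the surface. This follows from Gray stability [13, Secs. 2.2, 4.6].
- **(F2)** Suppose that the characteristic foliation of a closed surface is directed by a Morse–Smale vector field without periodic orbits. Then the surface is convex. Its dividing set bounds a regular neighborhood of the graph formed by the zeros of positive divergence and their stable separatrices [15], [13, Sec. 4.8].
- **(F3)** Suppose that a solid torus $\mathcal W$ has convex boundary with exactly two dividing curves, each generating $H_1(\mathcal W)$. Then an isotopy supported in any given neighborhood of $\partial\mathcal W$ makes $\mathcal W$ contactomorphic to $\mathcal N=\{x^2+z^2\le1\}\times\mathbb T^1$ with the plane field (5). This combines Giroux's flexibility theorem [15] with the uniqueness theorem of [16], [17].

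The model $\mathcal N$ is a round empty room with no tilt limit. The next lemma shows that a loop around one obstacle can play the role of a full flip.

**Lemma 3.** *If $\Omega$ has at most one obstacle, every compact $\mathcal K\subset\mathcal U(\Omega,\bar\theta)$ lies in the interior of a solid torus in $\mathcal U(\Omega,\bar\theta)$ that is contactomorphic to $\mathcal N$.*

*Proof.* Choose a compact connected smooth domain in $\Omega$ whose interior contains the projection of $\mathcal K$. Fill every hole that contains no obstacle. If no hole remains, remove a small disk away from that projection. We obtain an annulus $\Omega'\subset\Omega$. After a small perturbation, $x|_{\partial\Omega'}$ is a Morse function with distinct critical values.

Identify $\Omega'$ with $\mathbb T^1\times[-1,1]$, and let $\phi=t^2-1$, where $t$ is the second coordinate. Set

$$\chi(\theta)=\frac{\varepsilon\theta^2}{\bar\theta^2-\theta^2},\qquad \mathcal W=\{(x,z,\theta)\in\Omega'\times(-\bar\theta,\bar\theta):\phi+\chi\le0\}.$$

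This is a smooth solid torus, and its projection to $\Omega'$ is a homotopy equivalence. For small $\varepsilon>0$, its interior contains $\mathcal K$.

The characteristic foliation of $\partial\mathcal W$ is directed by

$$V=\chi'(\theta)\,Y-(Y\phi)\,\partial_\theta.$$

The zeros of $V$ are the points with $\theta=0$ and $\phi=\phi_z=0$. They correspond to the critical points of $x|_{\partial\Omega'}$. In the surface coordinates $(z,\theta)$, the linearization at a zero is

$$\begin{bmatrix}0&\chi''(0)\\-\phi_{zz}&-\phi_x\end{bmatrix}. \tag{6}$$

Its determinant and trace are nonzero, so every zero is hyperbolic. The divergence is positive exactly when $\phi_x<0$. Such a zero is a source if $\phi_{zz}>0$ and a saddle if $\phi_{zz}<0$.

Next, $Vx=\chi'(\theta)\sin\theta$ is positive for $\theta\ne0$, and nonconstant orbits cross $\{\theta=0\}$ transversally. Thus $x$ increases strictly along every nonconstant orbit. Break any saddle connections by a small generic perturbation supported in $\{\theta\neq0\}$. This preserves monotonicity of $x$ and makes $V$ Morse–Smale without periodic orbits. By (F1), the perturbed foliation is realized by a small isotopy, and we identify $\mathcal W$ with its image.

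Let $\Gamma$ be the graph in (F2). We claim that its projection to $\Omega'$ is an isomorphism on homology. Filter $\Omega'$ by the sets $\Omega'\cap\{x\le c\}$. Filter $\Gamma$ by the closed cells whose zeros satisfy $x\le c$. Since $x$ increases along orbits, the latter sets are subgraphs, and projection respects the filtrations.

At a critical point with $\phi_x>0$, neither homotopy type changes. At a source, both gain a component. At a saddle $(x_0,z_0)$ with $\phi_x<0$, the planar set gains a 1-cell. This cell joins the two local parts of $\Omega'\cap\{x<x_0\}$, which lie in $z>z_0$ and $z<z_0$. By (6), the stable eigenvector has nonzero $z$-component. The two stable separatrices therefore project into different parts, so the new edge of $\Gamma$ generates the relative homology. The five lemma proves the claim by induction.

Hence $\Gamma$ is connected and $H_1(\Gamma)\to H_1(\mathcal W)\cong\mathbb Z$ is an isomorphism. A regular neighborhood of $\Gamma$ is thus an annulus whose two boundary curves each generate $H_1(\mathcal W)$. Apply (F2), and then (F3) in a neighborhood of $\partial\mathcal W$ that lies in $\mathcal U(\Omega,\bar\theta)\setminus\mathcal K$. ∎

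We can now state the main result.

**Theorem 3.** *Consider the planar quadrotor in a room $\Omega$ with $k$ obstacles.*

1. *The region $\Omega\times\mathbb T^1$ is approximable for every $k$.*
2. *For every $\bar\theta\in(0,\pi]$, the region $\mathcal U(\Omega,\bar\theta)$ is approximable if and only if $k\le1$. In that case, scalar outputs suffice.*

*Proof.* For the first claim, we use the standard device of an offset point, $y=(x+\ell\sin\theta,\ z+\ell\cos\theta)$. The vectors $Yy$ and $\partial_\theta y$ are independent for every $\ell>0$. Take a compact smooth domain $\mathcal C_1\subset\Omega$ whose interior contains the projection of $\mathcal K$. For small $\ell$, we have $\mathcal K\subset y^{-1}(\mathcal C_1)\subset\Omega\times\mathbb T^1$.

For the second claim, suppose first that $k\ge2$. Let $\mathcal K\subset\Omega\times\{0\}$ consist of a simple loop around the first obstacle alone, one around the second alone, and a path joining them. Their winding vectors are independent. By Lemma 2, no certified subset of the region contains $\mathcal K$.

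Now suppose that $k\le1$, and let $\mathcal K$ be compact. The rank condition depends only on $\mathcal A$. By Lemma 3, we may therefore work in a copy of $\mathcal N$, with $\mathcal K\subset\{a^2+b^2<b_0^2\}$ for some $b_0\in(0,1)$. Define

$$y_0=\frac{a^2+(b-b_0)^2}{(1-b_0b)^2+b_0^2a^2}.$$

This is the squared modulus of a Möbius automorphism of the unit disk in the variable $a+ib$. It tends to $1$ at the boundary. Its only critical point in the disk is its zero, $(0,b_0)$.

We have $Yy_0=\partial_by_0$ and $\partial_\theta y_0=a\,\partial_by_0-b\,\partial_ay_0$. Where $0<y_0<1$, both can vanish only if $b=0$. But there

$$\partial_b\log y_0=-\frac{2b_0(1-a^2)(1-b_0^2)}{(a^2+b_0^2)(1+b_0^2a^2)}<0.$$

Thus $y_0$ satisfies the rank condition on $\{0<y_0<1\}$.

Choose $\delta\in(0,\tfrac12)$ with $\delta\le y_0\le1-\delta$ on $\mathcal K$. Let $s$ be a smooth nondecreasing function with $s(t)=t$ for $t\le1-\delta/2$ and $s=1$ near $1$. Put $y=s(y_0)$ on the solid torus and $y=1$ elsewhere. With $\psi(y)=(y-\delta)(1-\delta-y)$, we obtain a certified set that contains $\mathcal K$ and lies in the region. ∎

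In [1], a tilt limit is what restores the rank condition for a height constraint. Theorem 3 shows that, in a bounded room with two or more obstacles, a tilt limit is instead what rules out every output. By Lemma 2, the barriers of Theorem 2 fail on the same compact set $\mathcal K$. The obstruction disappears if two certified sets are allowed.

**Corollary 1.** *For any room and any tilt limit, every compact $\mathcal K\subset\mathcal U(\Omega,\bar\theta)$ is covered by two certified subsets of $\mathcal U(\Omega,\bar\theta)$. If $k\ge2$, some $\mathcal K$ require two.*

*Proof.* Enclose the projection of $\mathcal K$ in the interior of a compact connected smooth domain $\Omega'\subset\Omega$. This domain is diffeomorphic to a disk with holes along a horizontal diameter. Cutting from every hole upward leaves a simply connected open set $\Omega_1$. Cutting downward leaves another, $\Omega_2$, and the two cover $\operatorname{Int}\Omega'$.

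Write $\mathcal K=\mathcal K_1\cup\mathcal K_2$ with $\mathcal K_i$ compact in $\mathcal U(\Omega_i,\bar\theta)$, and apply Theorem 3 to each part. The last claim is the lower bound in Theorem 3. ∎

### B. Topology Alone Does Not Decide

The obstructions so far depend only on topology. Certified sets also obey a finer restriction.

A knot tangent to $\mathcal A$ is called *Legendrian*. Its invariant $\operatorname{tb}$ is its linking number with a copy pushed off transversally to $\mathcal A$, computed in the contact orientation. Bennequin's inequality [14] states that every Legendrian unknot in standard contact $\mathbb R^3$ has $\operatorname{tb}\le-1$. Equality is attained in every open ball.

The next lemma applies a known argument for contact structures tangent or transverse to a fibration; compare [18].

**Lemma 4.** *Let $\mathcal C$ be a component of a compact certified set for the planar quadrotor. The universal cover of $\operatorname{Int}\mathcal C$ is contactomorphic to an open subset of standard contact $\mathbb R^3$.*

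*Proof.* By Lemma 1, $p\in\{1,2\}$.

If $p=1$, choose a vector field $X$ in $\mathcal A$ with $Xy=1$. Its flow identifies $\mathcal C$ with a torus times an interval, with $X=\partial_t$. On the universal cover, we can write

$$\mathcal A=\ker(\cos\vartheta\,d\xi_1-\sin\vartheta\,d\xi_2)$$

for a real function $\vartheta(\xi_1,\xi_2,t)$. The contact condition says that $\partial_t\vartheta\ne0$. Hence $(\xi_1,\xi_2,\vartheta)$ is the required embedding.

If $p=2$, then $\mathcal A$ is a connection on the circle bundle $\pi$. Pull this bundle back to the universal cover of $\operatorname{Int}\mathcal B$, a plane with coordinates $(\xi,t)$. Trivialize it over $\{t=0\}$, and extend by parallel transport along the $t$-lines. Transport is complete because the fibers are compact. After unwrapping the fiber coordinate $v$, we have $\mathcal A=\ker(dv-f\,d\xi)$. The contact condition says that $\partial_tf\ne0$. Hence $(\xi,f,v)$ is the required embedding. ∎

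**Theorem 4.** *Let $\Omega=\{1<x^2+z^2<4\}$ and $\bar\theta\in(0,\pi)$. A compactly supported isotopy of $\mathbb R^2\times(-\pi,\pi)$ carries the approximable region $\mathcal U=\mathcal U(\Omega,\bar\theta)$ to a region that is not approximable for the planar quadrotor.*

*Proof.* The region $\mathcal U$ is an unknotted open solid torus. Let $L\subset\mathcal U$ be the Whitehead curve, a long thin loop that is laid once around the solid torus and clasps itself. It is null-homotopic in $\mathcal U$ and unknotted in the ambient space.

The lifts $L_j$, $j\in\mathbb Z$, of $L$ to the universal cover of $\mathcal U$ form a chain of unknots. Only consecutive lifts link. Reflecting $\theta$ if necessary, we may assume that $\operatorname{lk}(L_0,L_{\pm1})=-1$.

Take an embedded disk $\Delta$ in the cover with boundary $L_0$. Let $L'$ be a small push-off of $L$, with corresponding lifts $L_j'$. Counting intersections of $L'$ with the projection of $\Delta$ gives

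$$\operatorname{lk}(L,L')=\sum_j\operatorname{lk}(L_0,L_j')=\operatorname{lk}(L_0,L_0')-2. \tag{7}$$

Since $L$ is unknotted, a compactly supported isotopy carries it to a Legendrian unknot with $\operatorname{tb}=-1$. Let $\mathcal U'$ be the image of $\mathcal U$, and transport $\Delta$ to the universal cover of $\mathcal U'$. By (7), the Legendrian curve $\partial\Delta$ has $\operatorname{tb}=+1$.

Let $\mathcal K\subset\mathcal U'$ be a compact connected neighborhood of the projection of $\Delta$. Suppose that $\mathcal K$ lies in a component $\mathcal C$ of a certified subset of $\mathcal U'$. The map $\Delta\to\operatorname{Int}\mathcal C$ lifts to the universal cover of $\operatorname{Int}\mathcal C$. This lift is an embedding, because its composition with the natural map to the cover of $\mathcal U'$ is one.

The invariant $\operatorname{tb}$ is the twisting of $\mathcal A$ relative to the spanning disk, so it is unchanged by the lift. Lemma 4 now gives a Legendrian unknot with $\operatorname{tb}=+1$ in standard contact $\mathbb R^3$. This contradicts Bennequin's inequality. ∎

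That passing to a cover can violate Bennequin's inequality is well known in contact topology; see Gompf [19]. Theorem 4 shows that this phenomenon limits which safety constraints an output can certify.

## V. Conclusions

We showed that choosing a better configuration output cannot make the construction of [1] approximate every bounded region for any underactuated robot with independent actuators. For the tilt-limited planar quadrotor in a bounded room, the exact limit is one obstacle.

These bounds do not exclude CBFs of other kinds, including those based on velocity-dependent outputs, dynamic extension, or the layered designs of [7], [8]. Our one-obstacle output is obtained through a classification theorem, and finding it in closed form remains open.
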